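\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathcal T}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\lo}{\underline\lambda}
\newcommand{\up}{\overline\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\title{Constrained Gradient Equilibrium without Epochs:\\
A Short Proof of Sliding-Window Approachability}
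\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained gradient equilibrium (CGEQ) asks an online learner to drive its average gradient to zero without leaving a feasible set. Zhang et al.\ recently characterized when this can be done against an adversary that is restricted on every sliding window. Their proof uses finite-horizon game values, Collatz--Wielandt formulas, and a learner that works in epochs of growing length. We give a short, self-contained proof of the full characterization that uses none of these. The new ingredient is a one-step inequality for a learner that reselects its Bellman potential in every block by penalized minimization. The same learner attains their $T^{2/3}$ bound at all horizons at once, and their extension to convex targets follows by a reduction.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

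\section{Introduction}

An online learner reaches gradient equilibrium (GEQ), in the sense of Angelopoulos, Jordan and Tibshirani \cite{AJT}, when the (sub)gradients $g(x_t,z_t)$ produced by its actions $x_t$ and the outcomes $z_t$ cancel on average:
\begin{equation}\label{eq:geq}
\Bigl\|\frac1T\sum_{t=1}^T g(x_t,z_t)\Bigr\|\longrightarrow0 .
\end{equation}
In the constrained problem (CGEQ), every $x_t$ must lie in a given set. Zhang, Zhang, Pang, Wen, Deng and Han \cite{Z} showed that \eqref{eq:geq} can then be out of reach, and they studied adversaries that are restricted on every window of $H$ consecutive rounds. Their main theorem \cite[Theorem 3.6]{Z}, restated below as Theorem~\ref{thm:main}, characterizes CGEQ against such adversaries. The criterion is Blackwell's halfspace condition, corrected in each direction by a potential function on the set of windows.

The difficulty is that potentials for different directions need not be related, so the corrections stop telescoping whenever the learner changes direction. The proof in \cite{Z} deals with this by changing direction rarely. It translates the criterion into a statement about the values of finite-horizon games, and then plays those games in longer and longer epochs.

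We show that a learner who chooses its potential suitably can change direction in every block. Our contributions are as follows.
\begin{enumerate}
\item First, we let the learner minimize the value of the potential at the current window plus the square of its Bellman defect. Sufficiency then follows by summing a single inequality (Lemma~\ref{lem:step}).
\item Second, we prove each remaining assertion of the theorem with one potential and a classical argument. Finite-horizon values thereby disappear from the whole proof. Its only outside ingredients are the compactness of the unit sphere and the contraction mapping principle.
\item Finally, we recover the quantitative bound and the convex-target theorem of \cite{Z}. The bound is now attained by one learner, with nothing tuned to the horizon.
\end{enumerate}

\subsection{Related work}

\paragraph{GEQ.}
Lee, Haghtalab, Jordan and Tibshirani \cite{LHJT} proved an equivalence between GEQ and Blackwell approachability \cite{B}. The sliding-window model and its characterization are due to \cite{Z}, which contains the only earlier proof that we know. The key lemma there adapts the Collatz--Wielandt argument of Gaubert and Gunawardena \cite{GG}.

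\paragraph{Approachability with a state.}
Holding the direction fixed for a while is the usual way to carry Blackwell's strategy over to games with a state. Shimkin and Shwartz \cite{SS} wait for a return to a recurrent state. Milman \cite{Mi} uses windows of increasing length, as do Chatterjee and Velner \cite{CV} for mean-payoff games on finite graphs. Kalathil, Borkar and Jain \cite{KBJ} do update at every step; their analysis uses stochastic approximation in a finite unichain model. Theorem~\ref{thm:main} allows an arbitrary set of states, and its sufficiency part assumes no recurrence.

\paragraph{Lyapunov functions and potentials.}
We have not seen the function \eqref{eq:P} or Lemma~\ref{lem:step} elsewhere, but they combine familiar ideas. The quadratic Lyapunov function is Blackwell's, and adding a state-dependent correction is the perturbed Lyapunov function method \cite{K}. Following the smallest of several Lyapunov functions is the min-switching rule of control theory \cite{MBA}. The squared penalty resembles a Moreau envelope \cite{Mo}. The other steps adapt standard tools. Our potential in the necessity proof is the available storage of Willems \cite{W}, which corresponds to the minimal initial credit in energy games \cite{BCDGR}. Our bridging proof is the vanishing discount method \cite{Ross}, applied to Shapley's contraction \cite{Sh}. The telescoping argument for the pointwise necessary condition is taken from \cite{Z}.

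\subsection{Organization}
Section~\ref{sec:model} sets up the game and states the theorem. Section~\ref{sec:learner} presents the learner and compares the two proofs. Appendix~\ref{app:proofs} contains the complete proofs, and Appendix~\ref{app:convex} treats convex targets.

\section{Blackwell Approachability under Sliding Windows}\label{sec:model}

We use the model of \cite{Z} and drop the subscript $H$ from most of its notation. In round $t$, a deterministic learner picks $x_t\in C$ as a function of the past, and the adversary answers with $z_t\in\mathcal Z$. The payoff $g(x_t,z_t)\in\R^d$ has Euclidean norm at most $L$, where $L>0$. A nonempty set $\W\subseteq\mathcal Z^H$ of \emph{states} is given. An outcome sequence is \emph{admissible} if each of its windows of $H$ consecutive terms belongs to $\W$. Since the learner is deterministic, a guarantee against all sliding window adversaries is the same as a guarantee on all admissible sequences.

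\subsection{The characterization}

\begin{definition}[Approachability]
\emph{Pointwise approachability} holds if some learner achieves \eqref{eq:geq} on every admissible sequence. \emph{Uniform approachability} holds if, for some learner and some function $r(T)\to0$, the norm in \eqref{eq:geq} is at most $r(T)$ for every $T$ and every admissible sequence.
\end{definition}

For $s\in\W$, let $\W(s)$ consist of those $s'\in\W$ for which the concatenation $ss'$ is admissible. As in \cite{Z}, these sets are assumed nonempty. Let $\Pi$ be the set of causal policies for a block of $H$ rounds, and let $G(\pi,s')$ be the total payoff of $\pi\in\Pi$ against the outcomes $s'$. A \emph{potential} is a bounded function $\varphi:\W\to\R$, and $\range(\varphi)=\sup\varphi-\inf\varphi$. For any $y\in\R^d$, not necessarily of unit length, put
\[
(\T_y\varphi)(s)=\inf_{\pi\in\Pi}\ \sup_{s'\in\W(s)}\bigl\{\ip{y}{G(\pi,s')}+\varphi(s')\bigr\}.
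\]
With $\varphi$ running over all potentials, the lower and upper values are
\[
\lo=\sup_{u\in\Sph}\ \sup_{\varphi}\ \inf_{\W}\,(\T_u\varphi-\varphi),
\qquad
\up=\sup_{u\in\Sph}\ \inf_{\varphi}\ \sup_{\W}\,(\T_u\varphi-\varphi).
\]

\begin{theorem}[Sliding-window characterization {\cite[Theorem 3.6]{Z}}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item Pointwise approachability implies $\lo\le0$.
\item Uniform approachability is equivalent to $\up\le0$.
\item If Assumption~\ref{ass:bridge} holds, then $\lo=\up$, and pointwise and uniform approachability are equivalent.
\end{enumerate}
\end{theorem}

\begin{assumption}[Finite-step bridging]\label{ass:bridge}
For some integer $C_B$, one can pass from any state to any other in at most $C_B$ moves of the form $s\to s'\in\W(s)$.
\end{assumption}

\subsection{Reduction to blocks}

Dividing $g$ and all potentials by $HL$ does not affect Theorem~\ref{thm:main}, so we normalize to $\|G\|\le1$.

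A \emph{path} is a finite or infinite sequence $s_0,s_1,\dots$ with $s_0\in\W$ and $s_n\in\W(s_{n-1})$ for $n\ge1$. An infinite outcome sequence is admissible exactly when its consecutive blocks form a path. After block $0$, a learner is a rule that assigns a policy $\pi_n\in\Pi$ to each finite path $(s_0,\dots,s_{n-1})$. Write
\[
S_n=\sum_{k=1}^nG(\pi_k,s_k),\qquad S_0=0 .
\]
Block $0$ and an unfinished last block together contribute at most $2$ in norm, or $2HL$ in the original units. Hence pointwise approachability means that some learner has $\|S_n\|=o(n)$ on each infinite path, and uniform approachability means that this holds uniformly over paths. The same description applies if $s_0$ is an arbitrary initial window that precedes round $1$, as in the proofs of \cite{Z}.

Two properties of the operator are immediate from its definition:
\begin{align}
\T_y\varphi-\T_{y'}\psi&\le\|y-y'\|+\sup(\varphi-\psi),\label{eq:lip}\\
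\T_{ay}(a\varphi+c)&=a\,\T_y\varphi+c\qquad(a\ge0,\ c\in\R).\label{eq:hom}
\end{align}

\section{A Learner without Epochs}\label{sec:learner}

\subsection{Choosing the potential}

Define the \emph{defect} of a potential $\varphi$ at $y\in\R^d$ by
\[
\rho(y,\varphi)=\max\bigl\{0,\ \sup(\T_y\varphi-\varphi)\bigr\}.
\]
By \eqref{eq:lip} it is $1$-Lipschitz in $y$, and by \eqref{eq:hom} it satisfies $\rho(ay,a\varphi+c)=a\rho(y,\varphi)$ for $a\ge0$. Now set
\begin{equation}\label{eq:P}
P(y,s)=\inf_{\varphi\ge0}\bigl\{\varphi(s)+\rho(y,\varphi)^2\bigr\},
\end{equation}
where the infimum is over nonnegative potentials. Trying $\varphi=0$ shows that $0\le P(y,s)\le\|y\|^2$.

The purpose of the infimum is that the potential used in one block is still a candidate in the next block, where its defect has grown by at most $1$. So we never have to compare two different potentials.

\begin{algorithm}[ht]
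\caption{Penalized Blackwell learner}\label{alg}
\begin{algorithmic}[1]
\State Play arbitrarily in block $0$, observe $s_0$, and set $S_0=0$.
\For{$n=0,1,2,\dots$}
\State Pick a potential $\varphi\ge0$ within $\frac14$ of the infimum defining $P(S_n,s_n)$.
\State Pick a policy $\pi_{n+1}$ within $\frac14$ of the infimum defining $(\T_{S_n}\varphi)(s_n)$.
\State Play $\pi_{n+1}$, observe $s_{n+1}$, and set $S_{n+1}=S_n+G(\pi_{n+1},s_{n+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

The next lemma needs no hypothesis on $\lo$ or $\up$.

\begin{lemma}[One-step inequality]\label{lem:step}
Run Algorithm~\ref{alg} along any path, and write $P_n=P(S_n,s_n)$. Then
\[
\tfrac12\|S_{n+1}\|^2+P_{n+1}\le\tfrac12\|S_n\|^2+P_n+3\sqrt{P_n}+4 .
\]
Consequently,
\begin{equation}\label{eq:sum}
\|S_n\|^2\le 8n+6\sum_{k<n}\sqrt{P_k}.
\end{equation}
\end{lemma}

When $\up\le0$, a finite cover of the sphere shows that $P(y,s)=o(\|y\|^2)$ as $\|y\|\to\infty$, uniformly in $s$. The right side of \eqref{eq:sum} is then $o(n^2)$, which is the sufficiency part of Theorem~\ref{thm:main}. A better bound on $P$ gives a rate.

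\begin{theorem}[Anytime quantitative guarantee]\label{thm:rate}
In the original units, suppose that each $u\in\Sph$ has a potential $\varphi_u$ with $\T_u\varphi_u\le\varphi_u$ and $\range(\varphi_u)\le B_H$. Then Algorithm~\ref{alg}, run on the normalized game, satisfies
\[
\Bigl\|\sum_{t=1}^Tg(x_t,z_t)\Bigr\|\le6B_H^{1/3}L^{2/3}T^{2/3}+4L\sqrt{HT}+2HL
\]
for all $T\ge1$ and all admissible sequences.
\end{theorem}

This is the order of the bound in \cite[Theorem 3.8]{Z}. There it comes from a second learner, whose epoch length is chosen in terms of $T$ and $B_H$.

\subsection{Comparison with the original proof}

The table lists what each part of Theorem~\ref{thm:main} requires. The proof in \cite{Z} treats a general convex target first, and we list only the steps that remain when it is specialized to the origin.

\begin{center}
\small
\begin{tabular}{@{}p{0.2\textwidth}p{0.44\textwidth}p{0.28\textwidth}@{}}
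\toprule
Claim & Proof in \cite{Z} & Proof here\\
\midrule
$\up\le0\Rightarrow$ uniform & Dynamic programming for $n$-block values; their growth rate; a net argument; growing epochs; a nonlinear recursion; interpolation inside epochs & Lemma~\ref{lem:step} and a finite cover of the sphere\\[1mm]
uniform $\Rightarrow\up\le0$ & $n$-block values; Fekete's lemma; the upper Collatz--Wielandt formula & One potential, read off from the given learner\\[1mm]
bridging $\Rightarrow\lo=\up$ & Both Collatz--Wielandt formulas; a range bound for $n$-block values & A range bound for one fixed point\\[1mm]
pointwise $\Rightarrow\lo\le0$ & A telescoping sum & The same\\
\bottomrule
\end{tabular}
\end{center}

The gain is in the proof. We make no claim that the minimizations in Algorithm~\ref{alg} can be carried out efficiently.

\appendix

\section{Proofs of main results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:step}}

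\begin{proof}
Let $\varphi$ be the potential picked at step $n$, and write $\rho=\rho(S_n,\varphi)$ and $G=S_{n+1}-S_n$. The two choices in Algorithm~\ref{alg} give
\[
\varphi(s_n)+\rho^2\le P_n+\tfrac14,
\qquad
\ip{S_n}{G}+\varphi(s_{n+1})\le\varphi(s_n)+\rho+\tfrac14 .
\]
The same $\varphi$ is a candidate in the infimum $P_{n+1}$, and $\rho(S_{n+1},\varphi)\le\rho+1$. Therefore
\begin{align*}
\tfrac12\|S_{n+1}\|^2+P_{n+1}
&\le\tfrac12\|S_n\|^2+\ip{S_n}{G}+\tfrac12+\varphi(s_{n+1})+(\rho+1)^2\\
&\le\tfrac12\|S_n\|^2+\varphi(s_n)+\rho^2+3\rho+\tfrac74\\
&\le\tfrac12\|S_n\|^2+P_n+3\rho+2 .
\end{align*}
Since $\varphi(s_n)\ge0$, we have $\rho\le\sqrt{P_n}+\frac12$, and the one-step inequality follows. Summing it, with $S_0=0$, $P_0=0$ and $P_n\ge0$, gives \eqref{eq:sum}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Each part of the theorem has its own proposition.

\begin{proposition}[Pointwise approachability]\label{prop:point}
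If $\lo>0$, then pointwise approachability fails.
\end{proposition}

\begin{proof}
There are $u\in\Sph$, a potential $\varphi$ and $\eta>0$ with $\T_u\varphi>\varphi+\eta$ everywhere. Against any learner, start from any $s_0$ and successively pick $s_n\in\W(s_{n-1})$ with
\[
\ip{u}{G(\pi_n,s_n)}+\varphi(s_n)>\varphi(s_{n-1})+\eta .
\]
On this path $\ip{u}{S_n}\ge n\eta-\range(\varphi)$, so $\|S_n\|$ is not $o(n)$.
\end{proof}

\begin{proposition}[Uniform approachability]\label{prop:unif}
The condition $\up\le0$ is sufficient and necessary for uniform approachability.
\end{proposition}

\begin{proof}
\emph{Sufficiency.} Suppose $\up\le0$, and fix $\eps>0$. Each $u\in\Sph$ has a potential $\varphi$ with $\rho(u,\varphi)<\eps$, and adding a constant makes $\varphi\ge0$. The strict inequality persists in a neighborhood of $u$. By compactness, finitely many such potentials serve the whole sphere; let $B$ bound them all. Writing $y=\|y\|u$ and trying $\|y\|\varphi$ in \eqref{eq:P}, we get
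\[
P(y,s)\le B\|y\|+\eps^2\|y\|^2\qquad\text{for all }y\text{ and }s.
\]
Since $\|S_k\|\le k$, inequality \eqref{eq:sum} shows that Algorithm~\ref{alg} satisfies
\[
\frac{\|S_n\|^2}{n^2}\le\frac8n+6\sqrt{\frac Bn+\eps^2}
\]
on every path. The right side tends to $6\eps$. The algorithm does not depend on $\eps$, so $\|S_n\|=o(n)$ uniformly over paths.

\emph{Necessity.} Fix a learner with $\|S_n\|=o(n)$ uniformly, a unit vector $u$, and $\eps>0$. For a finite path $h=(s_0,\dots,s_n)$, put $w(h)=\ip{u}{S_n}-\eps n$. By uniformity, $\sup w<\infty$. Let $w^*(h)$ be the supremum of $w$ over $h$ and its finite extensions, and define
\[
\varphi(s)=\inf\{w^*(h)-w(h):\ h\text{ ends at }s\}.
\]
Then $\varphi\ge0$, and the one-term path $h=(s)$ shows that $\varphi(s)\le\sup w$. So $\varphi$ is a potential. Let $h$ end at $s$, and let $\pi$ be the policy that the learner plays after $h$. For every $s'\in\W(s)$,
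\[
w^*(h)\ge w^*(hs')\ge w(hs')+\varphi(s')=w(h)-\eps+\ip{u}{G(\pi,s')}+\varphi(s').
\]
Thus $(\T_u\varphi)(s)\le w^*(h)-w(h)+\eps$. Taking the infimum over $h$ gives $\T_u\varphi\le\varphi+\eps$. As $u$ and $\eps$ were arbitrary, $\up\le0$.
\end{proof}

\begin{proposition}[Equality of the two values]\label{prop:bridge}
We always have $\lo\le\up$, with equality under Assumption~\ref{ass:bridge}.
\end{proposition}

\begin{proof}
Fix $u\in\Sph$. For potentials $\varphi$ and $\psi$, put $a=\inf(\T_u\varphi-\varphi)$ and $b=\sup(\T_u\psi-\psi)$. By \eqref{eq:lip},
\[
\varphi-\psi+a-b\le\T_u\varphi-\T_u\psi\le\sup(\varphi-\psi).
\]
Taking the supremum on the left gives $a\le b$. Hence $\lo\le\up$.

Now let $\alpha>0$. By \eqref{eq:lip}, the map $(1+\alpha)^{-1}\T_u$ is a contraction of $\ell^\infty(\W)$. Its fixed point $\varphi$ satisfies
\[
\T_u\varphi-\varphi=\alpha\varphi .
\]
From $(1+\alpha)\sup\varphi=\sup\T_u\varphi\le1+\sup\varphi$ we get $\alpha\varphi\le1$. So whenever $s'\in\W(s)$,
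\[
\varphi(s')-1\le(\T_u\varphi)(s)\le\varphi(s)+1 .
\]
Thus one move raises $\varphi$ by at most $2$, and Assumption~\ref{ass:bridge} gives $\range(\varphi)\le2C_B$. It follows that
\[
\sup(\T_u\varphi-\varphi)\le\inf(\T_u\varphi-\varphi)+2\alpha C_B\le\lo+2\alpha C_B .
\]
As $u$ and $\alpha$ were arbitrary, $\up\le\lo$.
\end{proof}

Propositions~\ref{prop:point} and~\ref{prop:unif} are the first two parts of the theorem. Under Assumption~\ref{ass:bridge}, pointwise approachability gives $\up=\lo\le0$ by Propositions~\ref{prop:point} and~\ref{prop:bridge}, and hence uniform approachability. The converse is trivial. This completes the proof of Theorem~\ref{thm:main}.\qed

\begin{remark}[Scope of the argument]\label{rem:scope}
The proofs above apply to any nonempty sets $\Pi$, $\W$ and $\W(s)\subseteq\W$, and to any bounded $G:\Pi\times\W\to\R^d$. For example, the blockwise adversary of \cite{Z} is the case $\W(s)=\W$. There bridging holds and each $\T_u0$ is constant, so the choice $\varphi=0$ shows that both values equal $\sup_u\inf_\pi\sup_s\ip{u}{G(\pi,s)}$. This gives the characterization in \cite[Theorem 3.2]{Z}.
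\end{remark}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
After normalization, each $\varphi_u$ has range at most $B=B_H/(HL)$ and has zero defect at $u$. For $y=\|y\|u$, trying $\|y\|(\varphi_u-\inf\varphi_u)$ in \eqref{eq:P} gives $P(y,s)\le B\|y\|$. Let $M=\max_{k\le n}\|S_k\|$. Applying \eqref{eq:sum} at an index that attains this maximum yields
\[
M^2\le6n\sqrt{BM}+8n .
\]
So either $M^2\le12n\sqrt{BM}$ or $M^2\le16n$. In both cases $M\le6B^{1/3}n^{2/3}+4\sqrt n$. To finish, multiply by $HL$, use $n\le T/H$, and add $2HL$ for block $0$ and the unfinished block.
\end{proof}

\section{Extension to closed convex targets}\label{app:convex}

This appendix is not needed for Theorem~\ref{thm:main}. In \cite{Z}, the uniform characterization is deduced from the theorem below. We go in the opposite direction, using the familiar device of auxiliary target variables (see, e.g., \cite{N}).

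Write $\sigma_D(y)=\sup_{c\in D}\ip yc$ and $\up(y)=\inf_\varphi\sup(\T_y\varphi-\varphi)$. A set $D$ is \emph{uniformly approachable} if some learner makes the distance from $T^{-1}\sum_{t\le T}g(x_t,z_t)$ to $D$ tend to zero uniformly over admissible sequences.

\begin{theorem}[Convex targets \cite{Z}]
Let $D\subseteq\R^d$ be nonempty, closed and convex. Then $D$ is uniformly approachable exactly when $\up(u)\le H\sigma_D(u)$ for all $u\in\Sph$.
\end{theorem}

\begin{proof}
Rescale $D$ together with $g$, so that $\|G\|\le1$, and put $K=HD$. The goal becomes $\dist(S_n/n,K)\to0$ uniformly over paths, and the condition becomes $\up(u)\le\sigma_K(u)$.

\emph{Necessity.} We may assume $\sigma_K(u)<\infty$. Since $\ip u{S_n}-n\sigma_K(u)\le n\dist(S_n/n,K)$, the function $w(h)=\ip u{S_n}-(\sigma_K(u)+\eps)n$ is bounded above. With this $w$, the necessity argument of Proposition~\ref{prop:unif} gives $\up(u)\le\sigma_K(u)+\eps$ for every $\eps>0$.

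\emph{Sufficiency.} We first make the target bounded. Take $R\ge1$ so large that the open ball of radius $R$ about the origin meets the relative interior of $K$, and let $K'=\{c\in K:\|c\|\le R\}$. When the relative interiors of two convex sets meet, the support function of their intersection is the infimal convolution of their support functions \cite[Corollary 16.4.1]{Rock}. That is,
\[
\sigma_{K'}(u)=\inf_{y\in\R^d}\{\sigma_K(y)+R\|u-y\|\}.
\]
By \eqref{eq:hom}, the hypothesis extends to $\up(y)\le\sigma_K(y)$ for all $y\in\R^d$. By \eqref{eq:lip}, $\up(u)\le\up(y)+\|u-y\|$. Hence $\up(u)\le\sigma_{K'}(u)$.

Now let the learner choose a pair $(\pi,c)\in\Pi\times K'$ in each block, with the bounded payoff $G(\pi,s')-c$. The operator of this game is $\varphi\mapsto\T_u\varphi-\sigma_{K'}(u)$, so its upper value is at most $0$. By Proposition~\ref{prop:unif} and Remark~\ref{rem:scope}, some learner achieves $\|S_n-(c_1+\dots+c_n)\|=o(n)$ uniformly over paths. The average of $c_1,\dots,c_n$ lies in $K$ by convexity, so $\dist(S_n/n,K)\to0$ uniformly.
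\end{proof}

\end{document}
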